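# SeBI: Optimal and Efficient Best Mixed Arm Identification under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best Mixed Arm Identification (BMAI), each of $K$ arms returns a noisy reward and $L$ noisy costs. The learner must find, with confidence $1-\delta$, which arms are used and which constraints bind in the best feasible mixture. When the costs are unknown, the lower bound is an optimisation over a non-convex set, and no polynomial-time algorithm was known to attain it. We settle this problem for Gaussian feedback with any known common covariance. First, we prove that the characteristic time $T^\star$ of a feasible instance is *exactly* the value of a semidefinite program with $K+L$ blocks of order at most $L+2$. Then, we design a polynomial-time algorithm, SeBI, that uses $(1+\varepsilon)T^\star\log(1/\delta)+\tilde O(L^2T^\star/\varepsilon^2)+O(K+L)$ samples in expectation. Finally, we show that feasibility is essential. On infeasible instances, $T^\star$ is NP-hard to approximate within any constant factor, and no efficient algorithm has a comparable guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

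## 1 Introduction

Many adaptive experiments end with a decision that must respect budgets. A treatment plan has to keep several side effects below given thresholds, and a recommender has to meet limits on latency and spending. When such limits hold on average, the best decision is usually a mixture of the available options. The costs of these options are often as uncertain as their benefits.

**BMAI: Motivation.** The best mixture solves a linear program (LP) whose columns are the unknown means of the arms. Once a constraint binds, the exact mixing weights cannot be identified in finite expected time (Das, Azize and Basu, 2026). The exact object that can be identified is the *optimal basis*: the arms in use and the constraints that have slack. Tang et al. (2024) proposed it as the target of pure exploration. Finding it is also the first phase of the algorithm of Li, Sun and Ye (2021) for bandits with knapsacks.

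**BMAI: Related Works.** Earlier methods fall into three groups.

The first group *simplifies the model*. Carlsson et al. (2024) obtain asymptotically optimal algorithms for known constraints, and leave unknown constraints open. Lardy, Katsimerou and Koolen (2025) allow one unknown constraint, but seek a single arm.

The second group *relaxes the target* to a feasible and nearly optimal mixture (Das and Basu, 2024; Das, Azize and Basu, 2026). The latter work is asymptotically optimal for that target up to discretisation. It needs a grid of candidate mixtures and an oracle for an inner minimisation.

The third group *identifies the basis without matching the lower bound*. Li et al. (2021) sample uniformly, so every arm pays for the smallest gap. Tang et al. (2024) work with a fixed budget. Their error bound has a prefactor of order $K^{L+2}$, and their gaps are defined by one non-convex program per basis.

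Generic methods such as Track-and-Stop (Garivier and Kaufmann, 2016) require a solver for the lower bound, which has been missing.

| Method | Target | Costs | Guarantee |
|---|---|---|---|
| Carlsson et al. (2024) | Best mixture | Known | Optimal as $\delta\to0$ |
| Lardy et al. (2025) | Best single arm | Unknown, $L=1$ | Optimal as $\delta\to0$ |
| Das et al. (2026) | Nearly best mixture | Unknown | Optimal as $\delta\to0$ up to a grid, given an oracle |
| Li et al. (2021), Tang et al. (2024) | Optimal basis | Unknown | Gap-based bounds |
| SeBI (this paper) | Optimal basis | Unknown | Optimal as $\delta\to0$, finite-$\delta$ bound, polynomial time |

*Table 1: Pure exploration under linear constraints, on feasible instances.*

**Contributions.** We answer the exact-identification form of the question left by Carlsson et al. (2024): *can a polynomial-time algorithm identify the optimal basis with the optimal number of samples when the rewards and all the constraints are unknown?*

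Our starting point is the idea behind FraPPE, an algorithm for Pareto set identification by Das, Shukla and Basu (2025). They split the alternative instances according to the neighbours of an optimal policy, and describe the closest alternative in each piece by one direction in the space of objectives. In BMAI these pieces are not convex, yet the best direction turns out to be a singular vector. We use this idea, but none of their theorems.

1. **Exact reduction.** The characteristic time of a feasible instance is the value of an explicit semidefinite program (SDP) (Theorem 2).
2. **Optimal and efficient algorithm.** SeBI is asymptotically optimal on feasible instances. At any fixed confidence, the factor by which it exceeds $T^\star$ depends on $K$ only logarithmically (Theorem 3).
3. **Computational barrier.** For infeasible instances, even a constant-factor approximation is intractable (Theorem 4).

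## 2 Problem Formulation: Best Mixed Arm Identification (BMAI)

**Notations.** We write $[K]=\{1,\dots,K\}$, and $\Delta_K$ for the simplex. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Unit vectors are denoted $\mathbf e_l$. We set $d=L+1$ with $L\ge1$, and $D_n=\mathrm{diag}(n)$.

**Problem Formulation.** Arm $k$ has an unknown mean $\mu_k=(r_k,c_k)\in\mathbb R^{d}$. Coordinate $0$ is the reward, and coordinates $1,\dots,L$ are the costs minus their thresholds. A pull returns an independent draw from $\mathcal N(\mu_k,\Sigma)$, where $\Sigma\succ0$ is known. An instance is the matrix $M=[\mu_1,\dots,\mu_K]$. With $C=[c_1,\dots,c_K]$, it defines the LP
$$\max\{r^\top\pi:\ \pi\in\Delta_K,\ C\pi\le0\}.$$

Index the arms and the slack variables by $V=[K+L]$. In $\mathbb R^{d+1}$, put
$$a_k=(\mu_k,1),\qquad a_{K+l}=(\mathbf e_l,0),\qquad g=(-\mathbf e_0,0),\qquad b=(0,1).$$
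The LP then reads $\max\{v:\sum_{j\in V}x_ja_j+vg=b,\ x\ge0\}$.

**Definition 1 (Basis and Neighbours).** For $B\subset V$ with $|B|=d$, let $N_0$ be the square matrix with columns $(a_j)_{j\in B}$ and $g$. We call $B$ a *basis* if $N_0$ is invertible. For $j\in V$, the *neighbour* $N_j$ is obtained from $N_0$ by replacing $a_j$ with $b$ if $j\in B$, and by replacing $g$ with $a_j$ if $j\notin B$. We set
$$h_j=\det N_j/\det N_0 .$$

By Cramer's rule, $h_j$ is the value of the basic variable when $j\in B$. When $j\notin B$, it is the loss in the objective per unit of $x_j$. Every feasible instance has an *optimal* basis, that is, one with all $h_j\ge0$.

Let $\mathcal O_B$ be the open set of instances for which $B$ is a basis and all $h_j>0$. Equivalently, the LP has a unique solution and its support is $B$. This is the non-degeneracy assumption of Tang et al. (2024).

**Definition 2 ($\delta$-correct BMAI).** An instance is *regular* if it lies in some $\mathcal O_B$, with answer $B$, or if it is infeasible, with answer $\bot$. An algorithm is *$\delta$-correct* if, on every regular instance, it stops almost surely and errs with probability at most $\delta$. Its number of pulls is denoted $\tau$.

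Almost every instance is regular (Appendix A.1).

**Lower Bound.** For $M'=M+\Sigma^{1/2}Z$, where $Z$ has columns $Z_k$, and for an allocation $n\in\mathbb R_+^K$, let
$$\mathrm{KL}_n(M,M')=\tfrac12\sum_kn_k\|Z_k\|^2 .$$
Let $\mathrm{Alt}(M)$ be the set of regular instances whose answer differs from that of $M$. We call $n$ *separating* if $\mathrm{KL}_n(M,M')\ge1$ for all $M'\in\mathrm{Alt}(M)$. The *characteristic time* is
$$T^\star(M)=\min\Big\{\sum_kn_k:\ n\text{ is separating}\Big\}.\tag{1}$$
It is finite for regular $M$, because the instances with a given answer form an open set.

**Theorem 1 (Lower Bound; Kaufmann, Cappé and Garivier, 2016; Garivier and Kaufmann, 2016).** *Let $n$ be the expected pull counts under $M$ at an almost surely finite stopping time, and let $E$ be an event determined by that time. Then $\mathrm{KL}_n(M,M')\ge\mathrm{kl}(\mathbb P_M(E),\mathbb P_{M'}(E))$, where $\mathrm{kl}$ is the binary relative entropy. Consequently, every $\delta$-correct algorithm has $\mathbb E_M[\tau]\ge T^\star(M)\log\frac1{2.4\delta}$.*

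## 3 Structural Reduction of the Lower Bound

The set $\mathrm{Alt}(M)$ is a union of exponentially many sets that are in general non-convex. We reduce it to $K+L$ spectral conditions. The proofs are in Appendix A.

### 3.1 Structure of the Neighbours

Fix $B$, and let $j\in V\cup\{0\}$. Let $S_j$ be the set of arms whose columns occur in $N_j$. Thus $S_0=B\cap[K]$, $S_j=(B\triangle\{j\})\cap[K]$ for $j\in V$, and $|S_j|\le d+1$.

Let $P_j\in\{0,1\}^{K\times(d+1)}$ have entry $(k,p)$ equal to one when arm $k$ occupies column $p$ of $N_j$. When $N_j$ is invertible, define
$$\Gamma=\begin{pmatrix}\Sigma^{1/2}\\0\end{pmatrix}\in\mathbb R^{(d+1)\times d},\qquad R_j=P_jN_j^{-1}\Gamma\in\mathbb R^{K\times d},\qquad Q_j=R_jR_j^\top .$$
Row $k$ of $R_j$, written $R_{j,k}$, vanishes unless $k\in S_j$. Quantities without an argument are evaluated at $M$.

**Lemma 1 (Perturbation).** *Let $N_j$ be invertible and $M'=M+\Sigma^{1/2}Z$. Then*
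$$\det N_j(M')=\det N_j\cdot\det(I+ZR_j).$$
*If $\|ZR_j\|<1$, then $\det N_j(M')$ and $\det N_j$ have the same sign, and $R_j(M')=R_j(I+ZR_j)^{-1}$.*

**Lemma 2 (Pivoting).** *If $N_0$ and $N_j$ are invertible, then $R_j-R_0$ has rank at most one. If $M\in\mathcal O_B$ has optimal mixture $\pi$, then*
$$R_i=R_0-\pi R_{0,i}/\pi_i\quad(i\in S_0),\qquad R_0=\sum_{i\in S_0}\pi_iR_i .$$

The last identity shows that the denominator $\det N_0$ needs no separate control.

**Corollary 1 (Stability).** *Let $M\in\mathcal O_B$ and $\max_{j\in V}\|ZR_j\|\le w<1$. Then $M'=M+\Sigma^{1/2}Z$ lies in $\mathcal O_B$, and for all $j\in V$,*
$$(1+w)^{-2}Q_j\preceq Q_j(M')\preceq(1-w)^{-2}Q_j .$$

### 3.2 Structure of the Alternative Set

**Theorem 2 (Semidefinite Characteristic Time).** *Let $M\in\mathcal O_B$. For every allocation $n$ with positive entries,*
$$\inf_{M'\in\mathrm{Alt}(M)}\mathrm{KL}_n(M,M')=\inf_{M'\notin\mathcal O_B}\mathrm{KL}_n(M,M')=\frac1{2\max_{j\in V}\|D_n^{-1/2}R_j\|^2}.\tag{2}$$
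*Consequently,*
$$T^\star(M)=\min\Big\{\sum_kn_k:\ D_n\succeq2Q_j\ \text{ for all }j\in V\Big\}.\tag{3}$$

Apart from $n\ge0$, constraint $j$ in (3) involves only the block indexed by $S_j$.

**Example.** Let $L=1$, and suppose that the optimum mixes arms $1$ and $2$. The constraints in (3) are:

- $n_i\ge2\Sigma_{11}/c_i^2$ for $i=1,2$, which certifies the signs of the two costs.
- $1/n_1+1/n_2\le(r_1-r_2)^2/(2\Sigma_{00})$, which certifies that the constraint binds.
- For each other arm $k$, the $n$-weighted squared Mahalanobis distances from $\mu_1,\mu_2,\mu_k$ to any line sum to at least $2$.

**Remark 1 (Connection to Known Constraints).** If only the rewards are noisy, then $R_0=0$ and each $R_j$ has rank at most one. The right side of (2) becomes the half-space formula of Carlsson et al. (2024). Thus $R_0$ accounts for the curvature that unknown costs create.

**Remark 2 (Connection to Condition Numbers).** Cheung and Cucker (2004) express the distance from an LP to a change of optimal basis through the distances to singularity of such square matrices, when all entries may be perturbed. Distances to singularity with fixed rows and columns appear in Demmel (1987). We need both features together, and we optimise over the weights $n$. The fact that the resulting constraint is a linear matrix inequality in $n$ makes (1) tractable.

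### 3.3 Structure of the Separating Allocations

The SDP bounds spectral norms. The next lemma shows that it also bounds Frobenius norms, with no dependence on the dimension. This lets the search phase of SeBI work with row norms alone.

**Lemma 3 (Row Norms).** *Let $M\in\mathcal O_B$, and let $n$ be separating. For all $j\in V\cup\{0\}$ and $\rho\in\mathbb R_+^K$,*
$$\Big(\sum_k\rho_k\|R_{j,k}\|\Big)^2\le\frac52\sum_{k\in S_j}n_k\rho_k^2 .$$

## 4 Algorithm Design: Search, Allocate and Verify

### 4.1 Optimistic Search for the Basis

Program (3) depends on the unknown instance, and estimating it by uniform sampling can cost of order $KT^\star$ pulls. Instead, we pull only the arms of an optimistic basis and one challenger. This combines optimistic LPs (Agrawal and Devanur, 2014) with the sampling pattern of LUCB (Kalyanakrishnan et al., 2012).

> **Algorithm 1: Search$(\eta,\varepsilon)$**
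>
> Pull each arm once. Then, in rounds $t=1,2,\dots$:
>
> 1. **Confidence set.** Let $n_k$ be the counts and $\hat M$ the empirical means. Set $x_t=\log(4dKt^4/\eta)$ and $\rho_k=\sqrt{2x_t/n_k}$. Let $\mathcal C_t=\{\hat M+\Sigma^{1/2}Z:\|Z_k\|_\infty\le\rho_k\text{ for all }k\}$.
> 2. **Optimism.** If every instance in $\mathcal C_t$ is infeasible, return $\bot$. Otherwise, take $M^+\in\mathcal C_t$ with the largest LP value, and an optimal basis $B$ of $M^+$.
> 3. **Neighbour checks.** An index $j\in V$ *passes* if $B$ is a basis of $\hat M$, $h_j(\hat M)>0$, and $\sqrt d\sum_k\rho_k\|R_{j,k}(\hat M)\|\le\varepsilon$.
> 4. **Stop or sample.** If every index passes, return $(B,\hat M)$. Otherwise, choose a failing $j$ and pull each arm of $U=(B\cup\{j\})\cap[K]$ once.

Step 2 is itself an LP. Maximise coordinate $0$ of $\hat M\pi+\Sigma^{1/2}w$ over $\pi\in\Delta_K$ and $\|w\|_\infty\le\rho^\top\pi$, keeping the other coordinates non-positive. Every admissible $Z$ gives an admissible $w=Z\pi$. Conversely, a solution $(\pi,w)$ is realised by $Z=w\rho^\top/(\rho^\top\pi)$.

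### 4.2 SeBI: Semidefinite Basis Identification

SeBI follows the guess-and-verify pattern of Karnin (2016) and Chen et al. (2017). Define
$$\gamma(x)=d+1+\sqrt{2\log((K+L)/x)},\qquad\gamma_1=\gamma(\delta/2),\qquad\eta=\gamma_1^{-2},\qquad\gamma_2=\gamma(\eta).$$

> **Algorithm 2: SeBI$(\delta,\varepsilon)$**
>
> 1. **Search.** Run Search$(\eta,\varepsilon)$. If it returns $\bot$, go to Step 4. Otherwise, let $(B,\hat M)$ be its output.
> 2. **Allocate.** Find $m$ that is feasible for (3) at $\hat M$ and has $\sum_km_k\le(1+\varepsilon)T^\star(\hat M)$.
> 3. **Verify.** Draw $\tilde n_k=1+\big\lfloor m_k(\gamma_1+\gamma_2)^2/(2(1-\varepsilon)^2)\big\rfloor$ fresh samples of each arm $k$, with empirical means $\tilde M$. Return $B$ if $\tilde M\in\mathcal O_B$ and $D_{\tilde n}\succeq\gamma_1^2Q_j(\tilde M)$ for all $j\in V$.
> 4. **Fall back.** Run Search$(\delta/2,1/2)$ on fresh samples and return its answer.

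**Sample Complexity.** Write $T^\star=T^\star(M)$, and set
$$A=L^2\log(2L)\,T^\star,\qquad\Lambda=\log\frac{KL(1+T^\star)\log(e/\delta)}{\varepsilon}.$$

**Theorem 3 (Sample Complexity Upper Bound).** *For all $\delta\in(0,1)$ and $\varepsilon\in(0,1/16]$, SeBI is $\delta$-correct. On every feasible regular instance,*
$$\mathbb E[\tau]\le(1+8\varepsilon)\,T^\star\log(1/\delta)+O\big(K+L+A\Lambda/\varepsilon^2\big).$$
*On every infeasible instance, $\mathbb E[\tau]=O\big(A\log(1/\delta)+K+L+A\Lambda/\varepsilon^2\big)$. The implied constants are universal.*

The proof is in Appendix B. With $\varepsilon=\frac1{16}(\log(e/\delta))^{-1/3}$, Theorems 1 and 3 give
$$\lim_{\delta\to0}\frac{\mathbb E[\tau]}{\log(1/\delta)}=T^\star$$
on every feasible regular instance. The bound depends on $M$ and $\Sigma$ only through $T^\star$, so it contains no further condition number or Slater margin.

**Computational Complexity.** A round of Search solves two LPs. By the rank-one formula (4) of Appendix A.2, all its neighbour checks take $O((K+L)L^2)$ arithmetic operations.

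The SDP is solved once, to relative accuracy $\varepsilon$. It is well scaled: every feasible $m$ has $m_k\ge2\max_j\|R_{j,k}\|^2$, and $d+1$ times this vector is feasible. Standard solvers therefore apply. The verification consists of $K+L$ semidefiniteness tests of order at most $L+2$. As usual, we ignore rounding; the proofs use the empirical means only through bounds on their errors.

## 5 Computational Hardness of Infeasible Instances

An infeasible instance has no optimal basis whose neighbours could localise the alternatives. This makes the problem harder.

**Theorem 4 (Hardness).** *Fix constants $c_0\ge1$ and $\alpha\in(0,1)$ and a polynomial $p$. Let $\Sigma=I$.*

*(a) Approximating $T^\star(M)$ within a factor $c_0$ on infeasible instances is NP-hard.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time $\delta$-correct algorithm satisfies, for all infeasible $M$ and all $\delta$,*
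$$\mathbb E_M[\tau]\le c_0T^\star\log(1/\delta)+p(K,L,T^\star,\|M\|)\,(\log(e/\delta))^{\alpha}.$$

Here polynomial time refers to a randomised Turing machine that reads bits of the observations. Its running time is polynomial in $K$, $L$, $\log(1/\delta)$, the number of pulls so far, and the lengths of the integer parts of the observations.

The proof is in Appendix C. It only uses the distinction between $\bot$ and the other answers. Hence it also applies to the $K$-armed version of the feasibility test of Gangrade et al. (2024).

## 6 Discussions and Future Works

For feasible instances, we have shown that the lower bound of BMAI is an SDP, and that a polynomial-time algorithm attains it. For infeasible instances, no constant-factor analogue of that guarantee is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

The upper bound uses only that the whitened noise is $1$-sub-Gaussian. Our optimality claims, however, concern Gaussian arms with a common covariance, and arm-dependent covariances break the singular-vector argument. We also do not know whether the factor $L^2$ in the lower-order term is necessary. For infeasible instances, the best efficient factor remains between super-constant and $O(L^2\log L)$.

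# Appendix

## A Structure of Alternative Instances

### A.1 Regular Instances Are Dense

A basis contains an arm, since otherwise the last row of $N_0$ vanishes. For any $B$ containing an arm and any $j\in V$, we claim that $\det N_j$ is a non-zero polynomial in $M$.

Indeed, the non-arm columns of $N_j$ are distinct signed unit vectors. If $b$ is not among them, then $N_j$ has an arm column, which we set to $b$. Set the remaining arm columns to $b$ plus the missing unit vectors. The resulting matrix is invertible.

Outside the zero sets of these finitely many polynomials, an optimal basis has all $h_j>0$. So almost every instance is regular.

### A.2 Perturbation and Pivoting

**Proof of Lemma 1.** We have $N_j(M')=N_j+\Gamma ZP_j$. Sylvester's identity gives $\det(I+N_j^{-1}\Gamma ZP_j)=\det(I+ZR_j)$.

If $\|ZR_j\|<1$, then $\det(I+sZR_j)$ does not vanish for $s\in[0,1]$, so it is positive. Finally,
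$$N_j(M')N_j^{-1}\Gamma=\Gamma(I+ZR_j),$$
which gives the formula for $R_j(M')$. ∎

**Proof of Lemma 2.** Suppose that $N_j$ replaces column $p$ of $N_0$ by the vector $c$. Put $X=N_0^{-1}\Gamma$ and $z=N_0^{-1}c$, so that $z_p=h_j$. Writing $X_p$ for row $p$ of $X$,
$$\Gamma=N_0\big(X-zX_p/h_j\big)+cX_p/h_j .$$
Row $p$ of the bracket vanishes. The right side therefore expands $\Gamma$ in the columns of $N_j$, and its coefficients form $N_j^{-1}\Gamma$. Reading off the coefficients of the arms,
$$R_j=R_0-u_jX_p/h_j,\qquad u_j=P_0z-\mathbf 1\{j\in[K]\setminus B\}\,\mathbf e_j .\tag{4}$$

For $j=i\in S_0$, we have $u_i=\pi$, $h_i=\pi_i$ and $X_p=R_{0,i}$. The last row of $N_0X=\Gamma$ says that $\sum_{i\in S_0}R_{0,i}=0$. Averaging (4) over $i\in S_0$ with weights $\pi_i$ finishes the proof. ∎

**Proof of Corollary 1.** By Lemma 2, $\|ZR_0\|\le w$ as well. By Lemma 1, all the determinants keep their signs, so $M'\in\mathcal O_B$. The bounds on $Q_j(M')$ hold because the singular values of $I+ZR_j$ lie in $[1-w,1+w]$. ∎

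### A.3 Proof of Theorem 2

Let $D=D_n$ and $\sigma=\max_{j\in V}\|D^{-1/2}R_j\|$. We have $\sigma>0$, since otherwise Corollary 1 would place every instance in $\mathcal O_B$, including the infeasible ones.

**No closer instance leaves $\mathcal O_B$.** If $\mathrm{KL}_n(M,M')<1/(2\sigma^2)$, then for all $j\in V$,
$$\|ZR_j\|\le\|ZD^{1/2}\|_F\,\sigma<1 .$$
Corollary 1 gives $M'\in\mathcal O_B$.

**A rank-one perturbation does leave it.** Choose $j\in V$ and unit vectors $u,y$ with $D^{-1/2}R_jy=\sigma u$. Put
$$Z=-yu^\top D^{-1/2}/\sigma,\qquad M_s=M+s\,\Sigma^{1/2}Z .$$
Then $\mathrm{KL}_n(M,M_s)=s^2/(2\sigma^2)$. For $i\in V\cup\{0\}$,
$$\det(I+sZR_i)=1-s\theta_i,\qquad\theta_i=u^\top D^{-1/2}R_iy/\sigma .$$
We have $\theta_j=1$, and $\theta_i\le1$ for all $i\in V$.

Suppose that $\theta_i=1$ for some $i\in S_0$. Equality in Cauchy–Schwarz forces $\sigma u=D^{-1/2}R_iy$, so $u$ is supported on $S_i=S_0\setminus\{i\}$. This cannot hold for every $i\in S_0$, because $u\ne0$. By Lemma 2,
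$$\theta_0=\sum_{i\in S_0}\pi_i\theta_i<1 .$$

Hence, for $s$ slightly larger than one, $N_0(M_s)$ is invertible and
$$h_j(M_s)=h_j(M)\,\frac{1-s}{1-s\theta_0}<0 .$$
This inequality persists near $M_s$. By Appendix A.1, $M_s$ is a limit of points of $\mathrm{Alt}(M)$. Letting $s\downarrow1$ proves (2).

**The SDP.** By (2), a positive $n$ is separating if and only if $2\sigma^2\le1$, that is, $D_n\succeq2Q_j$ for all $j$. The feasible sets of (1) and (3) are both closed, and both are preserved by increasing $n$. Each is therefore the closure of its positive points, so the two sets coincide. ∎

We record a consequence that also covers infeasible instances.

**Fact 1.** *Let $M$ be regular and $n$ separating. If $\mathrm{KL}_n(M,M')<1$, then $M'$ is regular and has the same answer as $M$.*

*Proof.* For feasible $M$, increase $n$ slightly to make it positive and apply (2). Now let $M$ be infeasible, and suppose that $M'$ is feasible. Lowering all its costs slightly gives an interior point of the set of feasible instances. By Appendix A.1, $M'$ is a limit of points of $\mathrm{Alt}(M)$. So $\mathrm{KL}_n(M,M')\ge1$, a contradiction. ∎

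### A.4 Proof of Lemma 3

By continuity, assume that $n$ is positive. Put $Y_j=D_n^{-1/2}R_j$. Theorem 2 gives $\|Y_j\|^2\le1/2$ for $j\in V$, and Lemma 2 extends this to $j=0$.

For $i\in S_0$, Lemma 2 also gives
$$\|D_n^{-1/2}\pi\|\,\|R_{0,i}\|/\pi_i=\|Y_i-Y_0\|\le\sqrt2 .$$
Therefore
$$\|Y_0\|_F^2=\sum_{i\in S_0}\frac{\|R_{0,i}\|^2}{n_i}\le\frac{2\sum_i\pi_i^2/n_i}{\|D_n^{-1/2}\pi\|^2}=2 .$$

Since $Y_j-Y_0$ has rank at most one, Weyl's inequality bounds the $(q+1)$-th singular value of $Y_j$ by the $q$-th singular value of $Y_0$. Thus
$$\|Y_j\|_F^2\le\|Y_j\|^2+\|Y_0\|_F^2\le5/2 .$$
The claim follows from Cauchy–Schwarz over $k\in S_j$. ∎

## B Sample Complexity of SeBI

Throughout, $M$ is regular and $n^\star$ attains the minimum in (1).

### B.1 Guarantees of the Search

Consider Search$(\eta,\varepsilon)$ with $\eta\in(0,1)$ and $\varepsilon\le1/2$. Draw the sample sequence of each arm in advance.

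Call round $t$ *good* if, for every arm and every $q\le t$, the mean of its first $q$ samples has whitened error at most $\sqrt{2x_t/q}$ in the sup norm. Here whitening means multiplication by $\Sigma^{-1/2}$. In round $t$ all counts are at most $t$, so $M\in\mathcal C_t$ in a good round. A union bound gives
$$\mathbb P(\text{round }t\text{ is bad})\le2dKt\,e^{-x_t}=\frac{\eta}{2t^3}.\tag{5}$$
In particular, the probability of stopping in a bad round is at most $\eta$.

**Lemma 4 (Soundness).** *If Search stops in a good round, its answer is correct. If it returns $(B,\hat M)$ in such a round, then for all $j\in V$,*
$$(1+\varepsilon)^{-2}Q_j(\hat M)\preceq Q_j\preceq(1-\varepsilon)^{-2}Q_j(\hat M).$$

*Proof.* The answer $\bot$ is correct because $M\in\mathcal C_t$. Otherwise, $\hat M\in\mathcal O_B$ and $M=\hat M+\Sigma^{1/2}Z$ with $\|Z_k\|\le\sqrt d\rho_k$. Every index passes, so
$$\|ZR_j(\hat M)\|\le\sum_k\|Z_k\|\,\|R_{j,k}(\hat M)\|\le\varepsilon .$$
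Apply Corollary 1 at $\hat M$. ∎

**Lemma 5 (Progress).** *In a good round $t$ in which Search does not stop, the pulled set $U$ satisfies*
$$\sum_{k\in U}\frac{n_k^\star}{n_k}>\frac{\varepsilon^2}{20\,d\,x_t}.$$

*Proof.* Suppose not. Then $W=d\sum_{k\in U}n^\star_k\rho_k^2\le\varepsilon^2/10$.

*The optimistic basis is correct.* Let $M'$ agree with $M^+$ on the arms of $B$, and with $M$ on the other arms. Since $\mathcal C_t$ is a product set, $M'\in\mathcal C_t$. Each modified column moves by at most $2\sqrt d\rho_k$ in whitened norm. Hence
$$\mathrm{KL}_{n^\star}(M,M')\le2W<1 .$$
By Fact 1, $M'$ is regular and has the same answer as $M$.

The basic solution of $M^+$ at $B$ is feasible for $M'$, with the same value. It is optimal for $M'$, because $M^+$ has the largest value in $\mathcal C_t$. Thus $M'$ is feasible, and its unique solution is supported in $B$. That support has $d$ elements, so it equals $B$. We conclude that $M\in\mathcal O_B$.

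*The chosen index $j$ passes.* Write $\hat M=M+\Sigma^{1/2}Z$. For $i\in\{0,j\}$ we have $S_i\subset U$, so Lemma 3 gives
$$\|ZR_i\|\le\sqrt d\sum_k\rho_k\|R_{i,k}\|\le\sqrt{5W/2}\le\varepsilon/2 .$$
By Lemma 1, $B$ is a basis of $\hat M$, $h_j(\hat M)>0$, and $\|R_{j,k}(\hat M)\|\le2\|R_{j,k}\|$ for every $k$. Hence $j$ passes, a contradiction. ∎

**Lemma 6 (Cost).** *Let $a=80\,d\,(1+\log(2d+2))\,T^\star/\varepsilon^2$. The expected number of pulls of Search is at most*
$$K+(d+1)\big(3+2a\log(4dK/\eta)+8a\log(1+8a)\big).$$

*Proof.* Fix $t$, and put $\theta=\varepsilon^2/(20dx_t)$. For $z>0$, define
$$f_k(z)=\min\{\theta,n_k^\star/z\}\cdot\mathbf 1\{z\le2(d+1)n_k^\star/\theta\}.$$

Consider a good non-stopping round $s\le t$. Lemma 5 gives $\sum_{k\in U}n_k^\star/n_k>\theta$, and we claim that $\sum_{k\in U}f_k(n_k)\ge\theta/2$. This is clear if one ratio is at least $\theta$. Otherwise, the indicator removes at most $d+1$ terms, each smaller than $\theta/(2d+2)$.

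Each pair $(k,n_k)$ is pulled at most once. Since $f_k$ is non-increasing,
$$\sum_{q\ge1}f_k(q)\le\int_0^\infty f_k(z)\,dz=n_k^\star\,(1+\log(2d+2)).$$
So at most $ax_t/2$ of the first $t$ rounds are good and non-stopping.

Let $t_0=1+\lfloor2a\log(4dK/\eta)+8a\log(1+8a)\rfloor$. The inequality $4a\log t\le t/2+4a\log(8a)$ shows that $ax_t<t$ for all $t\ge t_0$. If Search completes $t\ge t_0$ rounds without stopping, then more than $t/2$ of them are bad. In particular, some round $s>t/2$ is bad.

By (5), the expected number of non-stopping rounds is at most
$$t_0+\sum_{s\ge1}2s\cdot\frac{\eta}{2s^3}\le t_0+2 .$$
Each of them uses at most $d+1$ pulls. ∎

### B.2 Proof of Theorem 3

We use the following bound of Hsu, Kakade and Zhang (2012). If $\xi\in\mathbb R^q$ satisfies $\mathbb E\,e^{\langle v,\xi\rangle}\le e^{\|v\|^2/2}$ for all $v$, then $\mathbb P(\|\xi\|>\sqrt q+\sqrt{2x})\le e^{-x}$.

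Condition on Steps 1 and 2 of SeBI. Write $\tilde M=M+\Sigma^{1/2}Z$, and set
$$\zeta=\max_{j\in V}\Big(\sum_{k\in S_j}\tilde n_k\|Z_k\|^2\Big)^{1/2}.$$
Each term is the norm of such a vector, in dimension at most $d(d+1)<(d+1)^2$. A union bound gives
$$\mathbb P(\zeta\ge\gamma(x))\le x .\tag{6}$$
Moreover, $\|ZR\|\le\zeta\,\|D_{\tilde n}^{-1/2}R\|$ for any matrix $R$ whose non-zero rows lie in a single $S_j$.

**Correctness.** Suppose that Step 3 accepts and $\zeta<\gamma_1$. Then $\|ZR_j(\tilde M)\|<1$ for all $j\in V$. Corollary 1, applied at $\tilde M$ with $-Z$, gives $M\in\mathcal O_B$. By (6), Step 3 errs with probability at most $\delta/2$. Step 4 errs with probability at most $\delta/2$, by (5) and Lemma 4. Lemma 6 gives almost sure termination.

**Cost of Step 1.** Since $\log(1/\eta)=O(\Lambda)$, Lemma 6 bounds this cost by $O(K+L+A\Lambda/\varepsilon^2)$.

**Cost of Step 3 after a good stop.** Lemma 4 and (3) give $T^\star(\hat M)\le(1+\varepsilon)^2T^\star$. So the number of pulls is at most
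$$K+\frac{(1+\varepsilon)^3}{(1-\varepsilon)^2}\,T^\star\,\frac{(\gamma_1+\gamma_2)^2}2 .$$
We have $\gamma_1+\gamma_2\le\sqrt{2\log(1/\delta)}+O(d+\sqrt\Lambda)$. Now use $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, together with $(1+\varepsilon)^4/(1-\varepsilon)^2\le1+8\varepsilon$ for $\varepsilon\le1/16$. The cost is at most
$$(1+8\varepsilon)T^\star\log(1/\delta)+K+O(A\Lambda/\varepsilon).$$

**Cost of Step 3 after a bad stop.** Suppose that Search returns $(B,\hat M)$ in round $t$, with counts $n$. The neighbour checks imply
$$\|D_n^{-1/2}R_j(\hat M)\|\le\sum_k\frac{\|R_{j,k}(\hat M)\|}{\sqrt{n_k}}\le\frac1{\sqrt2}.$$
Thus $n$ is feasible for (3) at $\hat M$, and $T^\star(\hat M)\le Kt$. By (5),
$$\mathbb E\big[T^\star(\hat M)\,\mathbf 1\{\text{a basis is returned in a bad round}\}\big]\le K\eta .$$
Since $\gamma_2\le3\gamma_1$ and $\eta=\gamma_1^{-2}$, this case contributes $O(K)$ expected pulls.

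**Cost of Step 4.** If it is reached, Step 4 costs $O(K+L+A\Lambda+A\log(1/\delta))$ in expectation, by Lemma 6. For infeasible $M$, a good stop returns $\bot$ and skips Step 3. This proves the bound for infeasible instances.

Now let $M$ be feasible, and suppose that Step 1 stops in a good round. Lemma 4 gives $M\in\mathcal O_B$ and $D_{\tilde n}\succeq(\gamma_1+\gamma_2)^2Q_j$ for all $j\in V$. If also $\zeta<\gamma_2$, then
$$\|ZR_j\|\le w:=\frac{\gamma_2}{\gamma_1+\gamma_2}.$$
By Corollary 1, $\tilde M\in\mathcal O_B$ and
$$\gamma_1^2Q_j(\tilde M)\preceq\gamma_1^2(1-w)^{-2}Q_j=(\gamma_1+\gamma_2)^2Q_j\preceq D_{\tilde n}.$$
So Step 3 accepts. By (5) and (6), Step 4 is therefore reached with probability at most $2\eta\le1/\log(1/\delta)$. Its contribution is $O(K+L+A\Lambda)$. Summing the four costs proves the theorem. ∎

## C Proof of Theorem 4

We reduce from gap 2-2 set splitting with bounded occurrences (Charikar, Guruswami and Wirth, 2005; see also Spielman and Zhang, 2022). There are constants $\phi>0$ and $\beta$ with the following property. Given a family of 4-element subsets of $[q]$, with every element in at most $\beta$ sets, it is NP-hard to distinguish these cases:

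- **Yes:** some signing in $\{\pm1\}^q$ sums to zero on every set.
- **No:** every signing has a non-zero sum on at least a $\phi$ fraction of the sets.

We delete unused elements, so that there are at least $q/4$ sets.

**Step 1: A gap for one copy.** For $\pi\in\mathbb R^{[q]\times\{+,-\}}$, put $s_i=\pi_{i,+}+\pi_{i,-}$ and $y_i=\pi_{i,+}-\pi_{i,-}$. Let $G_1\pi$ list the differences $s_i-s_{i+1}$, and the sums $\sum_{i\in F}y_i$ over the sets $F$.

In the Yes case, the indicator vectors of a valid signing and of its negation lie in $\ker G_1$. Their supports partition the coordinates.

In the No case, we claim that there are constants $\xi,\kappa\in(0,1/2)$, depending only on $\phi$ and $\beta$, such that
$$\|\pi\|\le\lambda\|\pi\|_1+(q/\xi)\|G_1\pi\|_1\quad\text{for all }\pi\ge0,\qquad\lambda^2=\frac{1-\kappa}q .\tag{7}$$

Normalise $\|\pi\|_1=q$. The claim is trivial if $\|G_1\pi\|_1>\xi$, so assume otherwise. Then $|y_i|\le s_i\le1+\xi$ for all $i$, and $|\sum_{i\in F}y_i|\le\xi$ for all $F$.

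Give element $i$ the sign of $y_i$. If the signs on $F$ do not sum to zero, then three of them agree. Such a set contains an element with $|y_i|\le2/3$, since otherwise $|\sum_{i\in F}y_i|>1-\xi>\xi$. Hence at least $\phi q/(4\beta)$ elements have $|y_i|\le2/3$, and
$$\|\pi\|^2=\frac12\sum_i(s_i^2+y_i^2)\le q\Big((1+\xi)^2-\frac{5\phi}{72\beta}\Big).$$
Taking $\xi$ and $\kappa$ small enough proves (7).

**Step 2: Amplification by tensor powers.** Fix an integer $r$ and put $K=(2q)^r$. View $\pi\in\mathbb R^K$ as a tensor of order $r$. Let $G_r\pi$ list $G_1f$ over all axis-parallel fibres $f$ of $\pi$.

In the Yes case, tensor products of the two indicator vectors give $2^r$ indicator vectors in $\ker G_r$. Their supports partition $[K]$.

In the No case, we claim that
$$\|\pi\|\le\lambda^r\|\pi\|_1+(q/\xi)\|G_r\pi\|_1\quad\text{for all }\pi\ge0 .\tag{8}$$
Let $\pi'$ be the sum of $\pi$ along its last axis. Apply (7) to each fibre $f$ along that axis. The triangle inequality gives
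$$\|\pi\|\le\lambda\|\pi'\|+(q/\xi)\sum_f\|G_1f\|_1 .$$
Also, $\|G_{r-1}\pi'\|_1$ is at most the contribution of the other axes to $\|G_r\pi\|_1$. As $\lambda\le1$, induction on $r$ proves (8).

**Step 3: The bandit instance.** Let $G_r$ have $L'$ rows. Choose an integer $H\ge(q/\xi)\sqrt{L'}\,\lambda^{-r}$ that is polynomial in $q$. Take zero rewards and the cost matrix
$$C=\begin{pmatrix}\mathbf 1^\top\\HG_r\\-HG_r\end{pmatrix}.$$
The first row makes this instance infeasible.

Fix a positive allocation $n$ and a mixture $\pi$. By Cauchy–Schwarz, the minimum of $\sum_kn_k\|Z_k\|^2$ subject to $Z\pi=w$ is $\|w\|^2/\sum_k(\pi_k^2/n_k)$. The shortest $w$ that makes $\pi$ feasible has squared norm $\|(C\pi)_+\|^2=1+H^2\|G_r\pi\|^2$. By Fact 1, $n$ is therefore separating if and only if
$$2\sum_k\pi_k^2/n_k\le1+H^2\|G_r\pi\|^2\quad\text{for all }\pi\in\Delta_K .\tag{9}$$

In the Yes case, apply (9) to the uniform mixture on a block $\Omega$ of the partition. Cauchy–Schwarz gives $\sum_{k\in\Omega}n_k\ge2$. Summing over the blocks,
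$$T^\star\ge T_+:=2^{r+1}.$$

In the No case, (8) gives $\|\pi\|^2\le2\lambda^{2r}(1+H^2\|G_r\pi\|^2)$ on $\Delta_K$. So the allocation $n_k=4\lambda^{2r}$ satisfies (9), and
$$T^\star\le T_-:=2^{r+2}(1-\kappa)^r .$$

The ratio $T_+/T_-$ tends to infinity with $r$, and the construction takes polynomial time for each fixed $r$. This proves (a).

**Step 4: Efficient learners.** Suppose that an algorithm as in (b) exists. Fix $r$ with $T_+\ge64c_0T_-$. Choose $\ell=\log(1/\delta)\ge8$, polynomial in $q$, so large that the remainder term is at most $c_0T_-\ell$ in the No case. Let $E$ be the event that the algorithm returns $\bot$ within $\tau_0=8c_0T_-\ell$ pulls.

In the No case, Markov's inequality gives $\mathbb P_M(E)\ge3/4-\delta>2/3$.

In the Yes case, truncate the algorithm at $\tau_0$ pulls, and let $n$ be its expected counts. Every $M'\in\mathrm{Alt}(M)$ has $\mathbb P_{M'}(E)\le\delta$. Theorem 1 gives
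$$\mathrm{KL}_n(M,M')\ge\mathbb P_M(E)\,\ell-\log2 .$$
By (1), $\tau_0\ge T_+\,(\mathbb P_M(E)\,\ell-\log2)$. Hence
$$\mathbb P_M(E)\le\frac18+\frac{\log2}{8}<\frac13 .$$

The truncated run reads polynomially many bits of Gaussian observations, and these can be simulated in polynomial time with negligible total variation error. Checking whether $E$ occurs thus decides the gap problem in BPP. ∎
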